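# A sharp Sobolev threshold for regional exact controllability of the convective Brinkman–Forchheimer equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the convective Brinkman–Forchheimer (CBF) equations in a smooth bounded domain $\Omega\subset\mathbb R^d$, $d=2,3$, with no-slip walls and an $L^2$ control in a non-empty open set $\omega$. Kumar and Mohan proved local exact controllability to bounded trajectories. We show that along certain bounded trajectories, driven by suitably chosen external forces, a whole Sobolev ball of final states can be prescribed. The final state is prescribed on any given $D\Subset\Omega$, and on all of $\Omega$ if $\omega$ contains a neighbourhood of the wall. For each integer $m\ge0$, such trajectories exist in $L^\infty(0,T;W^{m,\infty})$ for balls of $H^s$ with $s>m+2+3d/2$. If $s<m+2+3d/2$ and $D\not\subset\overline\omega$, no trajectory of this class has the property. Solutions are taken in $L^\infty(0,T;L^6)$. The results include the Navier–Stokes equations.

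## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected open set of class $C^\infty$. Fix $T>0$ and a non-empty open set $\omega\subset\Omega$, and put $Q=\Omega\times(0,T)$. We study the controlled CBF equations
$$
\partial_tu-\mu\Delta u+(u\cdot\nabla)u+\alpha u+\beta|u|^2u+\nabla p=f+\vartheta 1_\omega,\qquad \nabla\cdot u=0,\qquad u|_{\partial\Omega}=0, \tag{1.1}
$$
where $\mu>0$ and $\alpha,\beta\ge0$. The control $\vartheta$ belongs to $L^2(\omega\times(0,T))^d$ and is extended by zero.

### 1.1. Statement of the problem

Let $\mathbb H$ and $\mathbb V$ be the closures of the solenoidal test fields in $L^2(\Omega)^d$ and $H^1(\Omega)^d$. For $s\geq1$, let $\mathbb V^s=\mathbb V\cap H^s(\Omega)^d$.

A *trajectory of order $m$* is a field
$$\tilde u\in C([0,T];\mathbb H)\cap L^2(0,T;\mathbb V)\cap L^\infty(0,T;W^{m,\infty}(\Omega)^d)$$
that solves (1.1) with $\vartheta=0$ for some distribution $f$. Order $0$ is the hypothesis $\tilde u\in L^\infty(Q)^d$ of Kumar and Mohan [15], whose theorem also places no condition on $f$.

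If $u$ solves (1.1) with the same $f$, then $v=u-\tilde u$ solves
$$
\partial_tv-\mu\Delta v+\mathcal N(\tilde u,v)+\nabla q=\vartheta,\qquad\nabla\cdot v=0,\qquad v|_{\partial\Omega}=0, \tag{1.2}
$$
where
$$\mathcal N(a,v)=\nabla\cdot(a\otimes v+v\otimes a+v\otimes v)+\alpha v+F(a+v)-F(a),\qquad F(a)=\beta|a|^2a .$$
A *solution* will always mean a weak solution in $L^2(\mathbb V)\cap L^\infty(L^6)$. Small controls produce such solutions (Lemma 2.1).

Let $\mathcal R(\tilde u)$ be the set of final values $v(T)$ of solutions with $v(0)=0$, for controls of any size. Given an open set $D\subset\Omega$, we call (1.1) *locally exactly $H^s$-controllable on $D$ along $\tilde u$* if every sufficiently small $v_1\in\mathbb V^s$ coincides on $D$ with an element of $\mathcal R(\tilde u)$.

In [15], small initial differences are steered to the single target $v_1=0$. Arbitrary targets are set aside there because the system is dissipative and irreversible. We ask how many targets can in fact be reached along a bounded trajectory.

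### 1.2. Main results and application

For an integer $m\ge0$, put
$$s_m=m+2+\frac{3d}{2}.$$
Thus $s_0=5$ in the plane and $s_0=13/2$ in space.

**Theorem 1.1 (the example).** *Let $s>s_m$, let $D\Subset\Omega$ be open, and let $u^\circ\in C^\infty(\overline Q)^d$ be a trajectory, for instance $u^\circ=0$. There is a trajectory $\tilde u=u^\circ+U$ of order $m$, with its own force $f$, along which (1.1) is locally exactly $H^s$-controllable on $D$. The controls satisfy $\|\vartheta\|_{L^2}\le C\|v_1\|_{H^s}$.*

*The field $U$ vanishes near $\partial\Omega$ and for $t\le T/2$, is smooth for $t<T$, and can be taken arbitrarily small in $L^\infty(0,T;W^{m,\infty})$. If $\Omega\setminus\omega$ is compact, the same holds with $D=\Omega$.*

**Theorem 1.2 (the lower bound).** *Let $\tilde u$ be any trajectory of order $m$, let $D\subset\Omega$ be open with $D\not\subset\overline\omega$, and let $m+1\le s<s_m$. The fields $v_1\in\mathbb V^s$ that coincide on $D$ with an element of $\mathcal R(\tilde u)$ form a meagre subset of $\mathbb V^s$.*

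Local exact $H^s$-controllability persists when $s$ increases, so Theorem 1.2 excludes it for all $1\le s<s_m$. We do not settle the endpoint $s=s_m$.

As an application, the lack of exact controllability along smooth flows does not survive small changes of the force.

**Corollary 1.3.** *Let $u^\circ\in C^\infty(\overline Q)^d$ be a trajectory, and let $D\Subset\Omega$ be open with $D\not\subset\overline\omega$. Along $u^\circ$, local exact $H^s$-controllability on $D$ fails for every $s\ge1$. For every $\ell$, however, a change of the force that is arbitrarily small in $C^\ell(\overline Q)$ produces a trajectory along which it holds for some finite $s$.*

### 1.3. Strategy and literature review

The control acts outside $\omega$ instantly through the pressure. It creates there a potential flow that is smooth in space but only $H^1$ in time, like Serrin's solutions [20]. Our trajectory converts the time dependence of this flow into spatial oscillation.

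- A mode of frequency $\lambda$ survives only if it is created within time about $\lambda^{-2}$ of $T$. There are about $\lambda^d$ such modes. Each receives a time slot of length $h\approx\lambda^{-d-2}$, during which $U$ is a single wave of amplitude about $\lambda^{-m}$.
- A unit control in this slot creates a potential flow of size $h^{1/2}$. Advection of the wave by that flow leaves a mode of size $h\cdot h^{1/2}\cdot\lambda^{1-m}=\lambda^{-s_m}$. We prove that all other interactions leave a smoother remainder.
- Conversely, an entropy estimate shows that no trajectory transmits more information to $D$.

Local exact controllability to trajectories for the Navier–Stokes equations is due to Imanuvilov [11] and was refined in [6, 12, 19]. The closest work is [15], which treats (1.1). Global exact controllability to trajectories and density of the reachable set were recently proved for the no-slip Navier–Stokes equations in [10, 16], also by means of oscillating potential flows. Exact controllability in finite-dimensional projections is proved in [21]. These results do not provide a Sobolev ball of exactly attainable states.

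For the heat equation, reachable states are holomorphic away from the control (see [4, 5]). Even with rough coefficients, approximate control has exponential cost [13]. Beauchard and Marbach [1] designed a nonlinear parabolic equation in which a scalar control recovers infinitely many directions through a quadratic term. Our example is related in spirit.

The use of entropy to disprove exact controllability is due to Shirikyan [22], for the Euler equations with finite-dimensional forces; see also [17]. We take the iteration of interior estimates on nested sets from [13]. The last factor $\lambda^{-d/2}$ in our entropy estimate comes from Maurey's sampling argument [18].

### 1.4. Organization of the article

Section 2 collects regularity estimates. Section 3 constructs the trajectory and describes the final state. Section 4 proves exact controllability of the linearized system. Section 5 proves the results stated above.

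## 2. Well-posedness and regularity

After rescaling $x$ and $u$, we may assume that $\overline\Omega\subset(-\pi,\pi)^d$. We regard $\Omega$ as a subset of $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$. The Leray projections of $\Omega$ and $\mathbb T$ are denoted by $P$ and $\mathbb P$, and $A=-P\Delta$ is the Stokes operator.

For $1<p<\infty$, the semigroup $e^{-tA}$ is bounded and analytic on the solenoidal subspace of $L^p$ [7]. For $0<\kappa<1$, the domain of $A^\kappa$ is the intersection of this subspace with the domain of the same power of the Dirichlet Laplacian [8]. This gives the usual $L^p$–$L^q$ estimates. Since no boundary condition enters for $2\kappa<1/p$, it also gives
$$\|A^\kappa P\phi\|_{L^p}\lesssim\|\phi\|_{H^1}\qquad(1<p\le2,\quad 0\le\kappa<\tfrac1{2p}). \tag{2.1}$$

In this section solutions start from $v(t_*)=v_0$ at some $t_*\in[0,T)$, and constants are independent of $t_*$. The *linearized system* is (1.2) with $\mathcal N(\tilde u,v)$ replaced by its linear part $\mathcal N_1(\tilde u)v$. Its solution is denoted by $v^{\rm lin}$.

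### 2.1. Well-posedness

**Lemma 2.1.** *Let $\tilde u$ be bounded. If $\delta=\|v_0\|_{\mathbb V}+\|\vartheta\|_{L^2}$ is small, then (1.2) has a solution $v\in C([t_*,T];L^6)$ that depends continuously on the data, and*
$$\|v\|_{L^\infty L^6}\lesssim\delta,\qquad\|v-v^{\rm lin}\|_{L^\infty L^6}\lesssim\delta^2 .$$

*Proof.* The Stokes solution with these data is $O(\delta)$ in $C([t_*,T];\mathbb V)$. The operators $e^{-\mu tA}P\nabla\cdot:L^3\to L^6$ and $e^{-\mu tA}P:L^2\to L^6$ have norms $O(t^{-3/4})$. Hence the Duhamel integral of $\mathcal N(\tilde u,v)$ is a continuous polynomial map on $C([t_*,T];L^6)$. Its linear part is a weakly singular Volterra operator, so the identity plus this part is invertible. The contraction principle gives the solution and the estimates. Finally $\mathcal N(\tilde u,v)\in L^\infty H^{-1}$, so $v\in L^2\mathbb V$. ∎

### 2.2. Regularity in time

Put $z(t)=\int_{t_*}^tP\vartheta\,dt'$.

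**Lemma 2.2.** *Let $\tilde u$ be bounded and $1/2<\gamma<5/6$. Let $v$ be a solution with $v_0\in\mathbb V^2$ and $\|v\|_{L^\infty L^6}+\|v_0\|_{H^2}\le\delta\le M$. If $\|\phi\|_{H^1(\Omega)}\le1$, then $(v-z,\phi)=f_1+f_2$, where*
$$\|f_1\|_{C^\gamma}\le C_M\delta,\qquad\|f_2\|_{H^1(t_*,T)}\lesssim\|\vartheta\|_{L^2},\qquad\|f_2\|_{C^\gamma}\lesssim\|\vartheta\|_{L^2H^1(\Omega)}.$$

*Proof.* Write $\mathcal N(\tilde u,v)=\nabla\cdot G+g$ with $\|G\|_{L^\infty L^3}+\|g\|_{L^\infty L^2}\le C_M\delta$. Let $\varphi(t)=e^{-\mu tA}P\phi$. By Duhamel's formula we may take
$$f_1(t)=(v_0,\varphi(t-t_*))+\int_{t_*}^t\big[(G(t'),\nabla\varphi(t-t'))-(g(t'),\varphi(t-t'))\big]dt',$$
$$f_2(t_*)=0,\qquad f_2'(t)=\int_{t_*}^t(P\vartheta(t'),\varphi'(t-t'))\,dt' .$$
Analyticity and (2.1), with $(p,\kappa)=(\frac32,\gamma-\frac12)$ and $(2,\frac15)$, give
$$\|\nabla\varphi\|_{L^{3/2}}+t\|\nabla\varphi'\|_{L^{3/2}}\lesssim t^{\gamma-1},\qquad\|\varphi'\|_{L^2}\lesssim t^{-4/5},\qquad|(P\vartheta,\varphi')|\lesssim t^{-3/5}\|\vartheta\|_{H^1}.$$
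By the first bound, the term containing $G$ is $C^\gamma$. The other terms of $f_1$ are Lipschitz. By Young's inequality, the second bound gives $f_2'\in L^2$ and the third gives $f_2'\in L^6$. ∎

### 2.3. Interior regularity

Let $O'\Subset O\subset\Omega$ be open, and let $\chi_0\in C_c^\infty(O)$ equal $1$ near $\overline{O'}$. Define on $\mathbb T$
$$(\mathcal Qv)_i=\Delta^{-1}\sum_l\partial_l\big(\chi_0(\partial_lv_i-\partial_iv_l)\big).$$
This operator has order $0$, annihilates gradients, and depends only on $v|_O$. The commutator $[\mathcal Q,\Delta]$ has order $1$.

If $\nabla\cdot v=0$, then $v-\mathcal Qv$ is harmonic near $\overline{O'}$. On $O'$ it is therefore unchanged by convolution with a radial mollifier $\rho$ of small support. Consequently, if $\partial_tv-\mu\Delta v+G+\nabla q=0$ in $O$, then on $O'$ and for $t\ge\tau$,
$$v(t)=\rho*v(t)+(1-\rho*)e^{\mu(t-\tau)\Delta}\mathcal Qv(\tau)+\mathcal I[v,G](t), \tag{2.2}$$
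where
$$\mathcal I[v,G](t)=(1-\rho*)\int_\tau^te^{\mu(t-t')\Delta}\big(\mu[\mathcal Q,\Delta]v-\mathcal QG\big)dt'.$$
For $1<p<\infty$,
$$\|\mathcal I[v,G](t)\|_{W^{m,p}}\lesssim\int_\tau^t(t-t')^{-1/2}\big(\|v\|_{W^{m,p}(O)}+\|G\|_{W^{m-1,p}(O)}\big)dt'. \tag{2.3}$$

**Lemma 2.3.** *Let $r\ge0$ be an integer and $\tilde u\in L^\infty W^{r,\infty}(O)$. If a solution satisfies*
$$\|v\|_{L^\infty L^6}+\|v_0\|_{H^{r+2}(O)}+\|\vartheta\|_{L^2H^{r+2}(O)}\le\delta\le M,$$
*then $\|v\|_{L^\infty W^{r,\infty}(O')}\le C_M\delta$.*

*Proof.* We apply (2.2) with $\tau=t_*$ on finitely many shrinking sets. Since $\mathcal N\in L^\infty W^{-1,3}$, we first get $v\in L^\infty L^p$ for every $p<\infty$. The next application gives $v\in L^\infty H^{1/2,8}$, in the Bessel potential scale.

For $1/2\le\kappa\le r$, the space $H^{\kappa,8}$ is an algebra on which $W^{r,\infty}$ acts by multiplication. So $v\in L^\infty H^{\kappa,8}$ implies $\mathcal N\in L^\infty H^{\kappa-1,8}$, and hence $v\in L^\infty H^{\kappa+1/2,8}$ on a smaller set. We conclude using $H^{r+2}\subset H^{r+1/2,8}\subset W^{r,\infty}$. ∎

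## 3. The trajectory and the final state

### 3.1. Choice of the trajectory

It suffices to prove Theorem 1.1 for $s=s_m+4\varepsilon$ with $0<\varepsilon\le1/4$. Put $\sigma=s+\varepsilon/2$.

Enlarging $D$, we assume that $D=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>r_0\}$ with $r_0$ small. Choose $\chi,\psi\in C_c^\infty(\Omega)$ with $\chi=1$ near $\overline D$ and $\psi=1$ near $\operatorname{supp}\chi$. Extend $u^\circ$ smoothly to $\mathbb T$.

Let $b_je^{\mathrm ik_j\cdot x}$, $j\ge1$, be an orthogonal basis of the complex solenoidal fields of mean zero on $\mathbb T$. Here $k_j\in\mathbb Z^d\setminus\{0\}$, $b_j\perp k_j$ is a real unit vector, and $\lambda_j=|k_j|$ is non-decreasing. Set
$$h_j=h_*\lambda_j^{-d-2-2\varepsilon},\qquad c_j=c_*\lambda_j^{-m-\varepsilon},\qquad t_1=T/2,\qquad t_{j+1}=t_j+h_j,\qquad J_j=[t_j,t_{j+1}].$$
The number $h_*$ is fixed by $\sum h_j=T/2$, and $c_*\in(0,1]$ will be small. Constants in this section do not depend on $c_*$. We have
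$$c_jh_j^{3/2}\lambda_j^{s+1}=c_*h_*^{3/2},\qquad h_j\lambda_j^4\lesssim1,\qquad h_j^{9/11}\lesssim h_j\lambda_j,\qquad T-t_j\lesssim\lambda_j^{-2-2\varepsilon}. \tag{3.1}$$

Choose a non-zero $\theta\in C_c^\infty((0,1);\mathbb C)$ such that
$$\int\theta^n\,dt=\int t\,\theta^n\,dt=0\qquad(n=1,2). \tag{3.2}$$
For example, place six disjoint translates of an even bump symmetrically about $1/2$, with coefficients $1,\varpi,\varpi^2,\varpi^2,\varpi,1$, where $\varpi=e^{2\pi\mathrm i/3}$. By (3.2), $\theta^n$ has first and second primitives $\Theta_{n,1},\Theta_{n,2}\in C_c^\infty(0,1)$. On $J_j$, all these functions are evaluated at $(t-t_j)/h_j$.

Define
$$U_j=\nabla\cdot\Big(\chi\,\frac{b_j\otimes k_j-k_j\otimes b_j}{\mathrm i\lambda_j^2}\,e^{\mathrm ik_j\cdot x}\Big)=(\chi b_j+\lambda_j^{-1}r_j)e^{\mathrm ik_j\cdot x}.$$
Each $U_j$ is solenoidal, and the $r_j$ are bounded in every $C^r$ norm. Finally, put
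$$U=c_j\operatorname{Re}(\theta U_j)\ \text{ on }J_j,\qquad U=0\ \text{ for }t\le T/2\text{ and }t=T .$$

On $J_j$ we have $\|U\|_{W^{m,\infty}}\lesssim c_*\lambda_j^{-\varepsilon}$. Also $\nabla U\in L^2(0,T;L^\infty)$, because $\sum h_j\lambda_j^2<\infty$. Thus $\tilde u=u^\circ+U$ is a trajectory of order $m$, with force defined by (1.1) and the pressure of $u^\circ$.

### 3.2. Structure of the final state

Put $\|g\|_{j,r}=\|g\|_{H^2}+\lambda_j^{-r}\|g\|_{H^{r+2}}$ on $\mathbb T$. This norm is submultiplicative up to a constant independent of $j$.

**Lemma 3.1.** *Let $r\ge0$, let $n\ne0$ be an integer, and let $G(t)=g(t)e^{\mathrm ink_j\cdot x}$ on each $J_j$. Then*
$$\sum_{\xi\in\mathbb Z^d}\langle\xi\rangle^{2r}\Big(\int_{t_1}^T|\widehat G(t,\xi)|\,dt\Big)^2\lesssim\sum_j\lambda_j^{2r}\Big(\int_{J_j}\|g\|_{j,r}\,dt\Big)^2 .$$

*Proof.* Let $g_j(\xi)=\int_{J_j}|\hat g(t,\xi)|\,dt$. Since $d\le3$, the sum $\sum_j\langle\xi-nk_j\rangle^{-4}$ is bounded uniformly in $\xi$. By the Cauchy–Schwarz inequality,
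$$\Big(\sum_jg_j(\xi-nk_j)\Big)^2\lesssim\sum_j\langle\xi-nk_j\rangle^4g_j(\xi-nk_j)^2 .$$
Use $\langle\xi\rangle\lesssim\lambda_j+\langle\xi-nk_j\rangle$, sum over $\xi$, and apply Minkowski's inequality. ∎

Fix a large integer $N$ and let $\mathcal U=L^2(0,T;H_0^N(\omega)^d)$. Let $t_*\in\{0,t_1,t_2,\dots\}$. For $\vartheta\in\mathcal U$, put $G_0=0$ before $t_1$, and
$$G_0=c_j\chi\operatorname{Re}\big(\mathrm i\theta\;k_j\cdot(z(t)-z(t_j))\;b_je^{\mathrm ik_j\cdot x}\big)\ \text{ on }J_j,\qquad Z(t)=-\int_{t_*}^te^{\mu(t-t')\Delta}\mathbb PG_0\,dt'. \tag{3.3}$$

**Proposition 3.2.** *Let $c_*$ be small. If $v_0\in\mathbb V^N$ and $\delta=\|v_0\|_{H^N}+\|\vartheta\|_{\mathcal U}$ is small, then, uniformly in $t_*$,*
$$\|Z(T)\|_{H^s}\lesssim\delta,\qquad\|\psi v(T)-Z(T)\|_{H^\sigma}\lesssim\delta .$$
*The same bounds hold for $v^{\rm lin}$, without smallness of $\delta$.*

*Proof.* Put $\delta_j=\|\vartheta\|_{L^2(J_j;H^N)}$, so that $\sum\delta_j^2\le\delta^2$. On $J_j$, the field $\zeta=\psi(z(t)-z(t_j))$ satisfies
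$$\|\zeta\|_{H^N}\lesssim h_j^{1/2}\delta_j. \tag{3.4}$$
Lemma 3.1 and (3.1) give $\sup_t\|Z(t)\|_{H^s}^2\lesssim\sum_j\lambda_j^{2s+2}c_j^2h_j^3\delta_j^2\lesssim\delta^2$.

**Step 1. Reduction to the torus.** Let $V=\psi v$ and
$$\Lambda(t)=V(t)+\int_{t_*}^t\big(-\mu\Delta V+\mathbb P\mathcal N(\tilde u,V)\big)dt'.$$
In the interior of $\{\psi=1\}$, equation (1.2) gives $\operatorname{curl}\Lambda=\operatorname{curl}(v_0+z)$. Away from $\operatorname{supp}\chi$ we have $\tilde u=u^\circ$, so Lemma 2.3 bounds $V$ there in $W^{N-2,\infty}$. This controls $\operatorname{curl}\Lambda$ on the rest of $\mathbb T$. It also controls $\nabla\cdot\Lambda$, since $\nabla\cdot V=\nabla\psi\cdot v$. Hence $\|\Lambda\|_{L^\infty H^{N-4}}\lesssim\delta$.

By Lemma 2.2, $\Lambda-\psi z$ is $O(\delta)$ in $C^\gamma H^{-2}$ for every $\gamma<5/6$. Since $9/11<5/6$ and $N$ is large, interpolation yields
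$$\|\Lambda\|_{L^\infty H^{s+2}}+\|\Lambda-\psi z\|_{C^{9/11}H^2}\lesssim\delta. \tag{3.5}$$

**Step 2. A corrector.** On $J_j$ we drop the index from $c,h,\lambda,k,b$. Let $S$ be the Fourier projection onto $|\xi|\le\lambda$. For a real field $g$, expansion in $U$ gives
$$\mathcal N(\tilde u,g)=\Phi_0+\operatorname{Re}(\theta\Phi_1+\theta^2\Phi_2),$$
where
$$
\begin{aligned}
\Phi_0&=\mathcal N(u^\circ,g)+\tfrac14c^2|\theta|^2F''(g)[U_j,\overline{U_j}],\\
\Phi_1&=c\,\nabla\cdot(U_j\otimes g+g\otimes U_j)+c\,\big(F'(u^\circ+g)-F'(u^\circ)\big)U_j,\\
\Phi_2&=\tfrac14c^2F''(g)[U_j,U_j].
\end{aligned}
$$
Let $\Phi_n^j$ be the value of $\Phi_n$ at $t=t_j$ and $g=SV(t_j)$. Define
$$Y=-\operatorname{Re}\sum_{n=1}^2\big(h\Theta_{n,1}+h^2\Theta_{n,2}\,\mu\Delta\big)\mathbb P\Phi_n^j\ \text{ on }J_j,$$
and $Y=0$ before $t_1$. Put $w=V-Y$. Then $Y$ vanishes near every $t_j$, so $w(t_j)=V(t_j)$.

From now on, $\Phi_n$ is evaluated at $g=Sw(t)$. Direct substitution gives
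$$\partial_tw-\mu\Delta w+\mathbb P(G_1+G_2+G_3)=\partial_t\Lambda, \tag{3.6}$$
where
$$
\begin{aligned}
G_1&=\mathcal N(\tilde u,w+Y)-\mathcal N(\tilde u,Sw+Y)+\Phi_0,\\
G_2&=\mathcal N(\tilde u,Sw+Y)-\mathcal N(\tilde u,Sw)+\operatorname{Re}\sum_{n=1}^2h^2\Theta_{n,2}\,\mu^2\Delta^2\Phi_n^j,\\
G_3&=\operatorname{Re}\sum_{n=1}^2\theta^n(\Phi_n-\Phi_n^j).
\end{aligned}
$$
Before $t_1$ we take $G_1=\mathcal N(u^\circ,w)$ and $G_2=G_3=0$.

For $t^*<T$, let
$$X=\delta+\sup_{[t_*,t^*]}\|w\|_{H^s}.$$
Since $\tilde u$ is smooth up to time $t^*$, Lemma 2.3 shows that $X$ is finite and continuous in $t^*$. We show that $X\le1$ implies $X\lesssim\delta$. The following estimates are on $[t_*,t^*]$.

**Step 3. The terms $G_1$ and $G_2$.** Call a sum $\sum_{|n|\le6}g_ne^{\mathrm ink\cdot x}$ a *wave of size $\kappa$* if
$$\|g_n(t)\|_{H^r}\le C_r\,\kappa\,\lambda^{(r-s)_+}\qquad\text{for all }r\ge0 .$$
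Its amplitudes then satisfy $\|g_n\|_{j,\sigma}\lesssim\kappa$. By the tame product estimate, sizes multiply under products. A spatial derivative multiplies the size by $\lambda$, and $\mathbb P$ preserves it.

The fields $u^\circ$, $U$ and $Sw$ have sizes $1$, $c$ and $X$. Therefore $\Phi_1^j$ and $\Phi_2^j$ have size $c\lambda X$, and $Y$ has size $ch\lambda X$. Since $h\lambda^3\lesssim1$,
$$G_2\ \text{ is a wave of size }ch\lambda^2X. \tag{3.7}$$
In particular $\|G_2\|_{H^2}\lesssim ch\lambda^4X\lesssim X$, and the component $n=0$ of $G_2$ is $O(X)$ in $H^s$.

Every monomial in $G_1-\Phi_0$ contains a factor $(1-S)w$, whose $L^2$ norm is at most $C\lambda^{-s}X$. Each other factor is either $(1-S)w$ or a wave of size $1$, and at most one derivative acts on the product. Now
$$\|ge^{\mathrm ink\cdot x}\|_{H^s}\lesssim\|g\|_{H^s}+\lambda^s\|g\|_{L^2},$$
and $\Phi_0$ contains no oscillating exponential. Hence
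$$\|G_1\|_{H^{s-1}}\lesssim X. \tag{3.8}$$

**Step 4. The term $G_3$.** Let $W=S(w(t)-w(t_j))$. We separate the term in which the derivative falls on the exponential. Using $\nabla\cdot U_j=0$, $u^\circ(t)-u^\circ(t_j)=O(h)$, and the fact that $W$ has frequencies at most $\lambda$, we obtain
$$G_3=c\chi\operatorname{Re}\big(\mathrm i\theta(k\cdot W)\,b\,e^{\mathrm ik\cdot x}\big)+\operatorname{Re}\sum_{n=1}^2g_ne^{\mathrm ink\cdot x},\qquad\|g_n\|_{j,\sigma}\lesssim c\|W\|_{H^3}+chX. \tag{3.9}$$
It follows that $\|G_3\|_{H^2}\lesssim c\lambda^3\|W\|_{H^2}+X$.

Let $E$ be the supremum of $\|W-S\zeta\|_{H^2}$ over $J_j\cap[t_*,t^*]$. Integrate (3.6) from $t_j$, and use (3.4), (3.5) and $s>4$:
$$E\lesssim h^{9/11}\delta+hX+ch\lambda^3\big(E+h^{1/2}\delta_j\big).$$
Here $ch\lambda^3\lesssim c_*\lambda^{-1}$. For small $c_*$, (3.1) therefore gives
$$E\lesssim h\lambda X+\lambda^{-1}h^{1/2}\delta_j .$$
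Moreover $\|W\|_{H^3}\lesssim\lambda E+h^{1/2}\delta_j$ and $\|(1-S)\zeta\|_{j,\sigma}\lesssim\lambda^{-1}h^{1/2}\delta_j$. Comparing (3.9) with (3.3), we find
$$G_3-G_0=\operatorname{Re}\sum_{n=1}^2g_n'e^{\mathrm ink\cdot x},\qquad\|g_n'\|_{j,\sigma}\lesssim ch\lambda^2X+ch^{1/2}\delta_j. \tag{3.10}$$

**Step 5. Conclusion.** The field $R=w-\Lambda-Z$ satisfies $R(t_*)=0$ and
$$\partial_tR-\mu\Delta R=\mu\Delta\Lambda-\mathbb P(G_1+G_2+G_3-G_0).$$
The terms $\Delta\Lambda$, $G_1$ and the component $n=0$ of $G_2$ are $O(X)$ in $L^\infty H^{s-1}$. Since $\sigma<s+1$, they contribute $O(X)$ to $R$ in $H^\sigma$.

To the remaining terms we apply Lemma 3.1. By (3.7), (3.10) and (3.1), the squared $H^\sigma$ norm of their contribution is at most a constant times
$$\sum_j\lambda_j^{2\sigma}c_j^2h_j^2\big(h_j^2\lambda_j^4X^2+h_j\delta_j^2\big)\lesssim\sum_j\big(\lambda_j^{-d-\varepsilon}X^2+\lambda_j^{\varepsilon-2}\delta_j^2\big)\lesssim X^2 .$$
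Thus $\|R\|_{H^\sigma}\lesssim X$. From $R=V-Y-\Lambda-Z$ we also get $\|R\|_{L^2}\lesssim\delta+c_*X$. Interpolation gives
$$X\lesssim\delta+X^{s/\sigma}(\delta+c_*X)^{1-s/\sigma}.$$
For small $c_*$, Young's inequality yields $X\lesssim\delta$. If $\delta$ is small, this bound holds for every $t^*<T$ by continuity.

Consequently $V(t_j)-Z(t_j)=\Lambda(t_j)+R(t_j)$ is $O(\delta)$ in $H^\sigma$. Letting $j\to\infty$ proves the estimate for $v$. For $v^{\rm lin}$, multiply the data by $\eta$, divide the estimate by $\eta$, and let $\eta\to0$, using Lemma 2.1. ∎

## 4. Exact controllability of the linear system

We now fix a small $c_*$ and allow constants to depend on it.

Let $\mathbb Y$ be the Hilbert space of solenoidal fields in $H^s(D)^d$ with zero flux through each component of $\partial D$. It contains $g|_D$ whenever $g\in\mathbb H$ is of class $H^s$ on $D$.

There is a bounded linear extension $\mathcal E$ from $\mathbb Y$ to solenoidal $H^s$ fields supported in the interior of $\{\chi=1\}$. To construct it, extend, cut off, and correct the divergence in each shell around $D$ by Bogovskiĭ's operator (see [3] for real Sobolev indices). Mollifying $\mathcal Eg$ shows that restrictions of solenoidal test fields are dense in $\mathbb Y$.

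Take $t_*=0$ and $v_0=0$. By Proposition 3.2, $\mathcal L\vartheta=v^{\rm lin}(T)|_D$ defines a bounded operator $\mathcal L:\mathcal U\to\mathbb Y$.

The following fact is familiar from the return method; compare [9] and [16, Lemma 2.2].

**Lemma 4.1.** *For every $x_0\in\Omega$, the vectors $P\phi(x_0)$ with $\phi\in C_c^\infty(\omega)^d$ span $\mathbb R^d$.*

*Proof.* Suppose that $e$ is orthogonal to all of them. Take a small closed ball $B\subset\Omega$ centred at $x_0$, an open ball $\omega'\subset\omega\setminus B$, and a radial bump $\rho$ of integral one in $B$.

For $\phi\in C_c^\infty(\omega')^d$, the field $P\phi$ is harmonic near $B$. Hence
$$0=e\cdot P\phi(x_0)=(P\phi,\rho e)=(\phi,P(\rho e)).$$
So $P(\rho e)=\rho e-\nabla\pi$ vanishes in $\omega'$. The function $\pi$ is harmonic in the connected set $\Omega\setminus B$, and is therefore constant there. It follows that $\int_\Omega P(\rho e)\,dx=e$. Every field in $\mathbb H$ has integral zero, so $e=0$. ∎

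**Theorem 4.2.** *The operator $\mathcal L:\mathcal U\to\mathbb Y$ is surjective.*

*Proof.* **Step 1. The range is closed.** By Lemma 4.1 and a partition of unity, there are finitely many fields $a_\nu=P\phi_\nu$, with $\phi_\nu\in C_c^\infty(\omega)^d$, and functions $\gamma_{\nu l}\in C_c^\infty(\Omega)$ such that
$$\sum_\nu\gamma_{\nu l}a_\nu=e_l\quad\text{on }\operatorname{supp}\chi\qquad(1\le l\le d).$$
Here $e_l$ are the coordinate vectors. Let $\mathbb P_0$ be $\mathbb P$ followed by subtraction of the mean. For $g\in\mathbb Y$, define
$$p_\nu=-\mathbb P_0\sum_l\gamma_{\nu l}\,\partial_l\Delta^{-1}\mathcal Eg=\sum_jp_{\nu j}\,b_je^{\mathrm ik_j\cdot x}\in H^{s+1}(\mathbb T)^d .$$
The commutator of $\mathbb P_0$ with a smooth function has order $-1$. Therefore
$$-\mathbb P\Big(\chi\sum_\nu(a_\nu\cdot\nabla)p_\nu\Big)=\mathcal Eg+O_{H^{s+1}}(\|g\|_{\mathbb Y}). \tag{4.1}$$

Put $z_\nu=0$ before $t_1$, and
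$$z_\nu=\frac{2\operatorname{Re}(p_{\nu j}\overline\theta)}{c_jh_j\|\theta\|_{L^2(0,1)}^2}\ \text{ on }J_j,\qquad\vartheta_g=\sum_\nu z_\nu'(t)\phi_\nu .$$
By (3.1),
$$\|\vartheta_g\|_{\mathcal U}^2\lesssim\sum_{\nu,j}c_j^{-2}h_j^{-3}|p_{\nu j}|^2\lesssim\sum_\nu\|p_\nu\|_{H^{s+1}}^2\lesssim\|g\|_{\mathbb Y}^2 .$$
For this control, $z=\sum z_\nu a_\nu$ and $z(t_j)=0$. Since $\int\theta^2=0$, we have $\int_{J_j}c_j\theta z_\nu\,dt=p_{\nu j}$. Consequently
$$\int_0^TG_0\,dt=\chi\sum_\nu(a_\nu\cdot\nabla)p_\nu .$$

On $J_j$ we have $|e^{-\mu(T-t)|\xi|^2}-1|\lesssim\lambda_j^{-2-2\varepsilon}|\xi|^2$. Lemma 3.1 with $r=\sigma+2$ then gives
$$\Big\|Z(T)+\mathbb P\int_0^TG_0\,dt\Big\|_{H^\sigma}^2\lesssim\sum_j\lambda_j^{2\sigma-4\varepsilon+2}c_j^2h_j^3\delta_j^2\lesssim\|g\|_{\mathbb Y}^2 .$$
Together with (4.1) and Proposition 3.2, this yields $\|\mathcal L\vartheta_g-g\|_{H^\sigma(D)}\lesssim\|g\|_{\mathbb Y}$.

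Thus $g\mapsto\mathcal L\vartheta_g$ is the identity plus a compact operator. The range of $\mathcal L$ contains a closed subspace of finite codimension, so it is closed.

**Step 2. The range is dense.** We use the following unique continuation property. For bounded $\tilde u$, a solution of the adjoint linearized system on $(0,\tau)$, with terminal value in $\mathbb H$, vanishes identically if it vanishes in $\omega\times(0,\tau)$. This follows from the Carleman estimate for the Stokes system [12, 19], which absorbs the bounded lower-order terms; see [15, Theorems 3.4 and 3.6]. By duality, the states reached at time $t_n$ with controls in $\mathcal U$ are dense in $\mathbb H$.

Let $\Gamma_ng$ be the restriction to $D$ of the final value of the uncontrolled linearized solution that starts from $g$ at $t_n$. The coefficients are smooth on $J_n$, so the evolution across $J_n$ maps $\mathbb H$ continuously into $\mathbb V^N$. Proposition 3.2 with $t_*=t_{n+1}$ then shows that $\Gamma_n:\mathbb H\to\mathbb Y$ is continuous. Hence $\Gamma_n\mathbb H$ lies in the closure of the range of $\mathcal L$.

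Let $g$ be a solenoidal test field. Proposition 3.2 with $t_*=t_n$ bounds $\Gamma_ng$ in $H^\sigma(D)$, uniformly in $n$. The energy estimate gives $\Gamma_ng\to g|_D$ in $L^2$. By interpolation, the convergence holds in $\mathbb Y$. Such restrictions are dense in $\mathbb Y$, which completes the proof. ∎

## 5. The nonlinear problem

### 5.1. Local exact controllability

*Proof of Theorem 1.1.* For small $\vartheta\in\mathcal U$, let $\Psi(\vartheta)=v(T)|_D-\mathcal L\vartheta$. The term $Z(T)$ cancels in this difference. Proposition 3.2 and Lemma 2.1 therefore give
$$\|\Psi(\vartheta)\|_{H^\sigma(D)}\lesssim\|\vartheta\|_{\mathcal U},\qquad\|\Psi(\vartheta)\|_{L^2(D)}\lesssim\|\vartheta\|_{\mathcal U}^2 .$$
By interpolation, $\Psi$ is continuous and compact with values in $\mathbb Y$, and $\|\Psi(\vartheta)\|_{\mathbb Y}\lesssim\|\vartheta\|_{\mathcal U}^{2-s/\sigma}$.

Let $\mathcal K$ be a bounded right inverse of $\mathcal L$. Since $2-s/\sigma>1$, for small $v_1$ the map
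$$g\mapsto v_1|_D-\Psi(\mathcal Kg)$$
sends the closed ball of radius $2\|v_1|_D\|_{\mathbb Y}$ into itself. Schauder's theorem gives a fixed point $g$. The control $\vartheta=\mathcal Kg$ satisfies the required bound, and $v(T)=v_1$ on $D$.

Suppose now that $\Omega\setminus\omega$ is compact. Choose $D$ and a slightly smaller parallel domain $D'$, both containing $\Omega\setminus\omega$. Let $\mathcal C$ be multiplication by a cutoff in $C_c^\infty(D)$ that equals $1$ near $\overline{D'}$, followed by Bogovskiĭ's correction in $D\setminus\overline{D'}$. Put
$$v^\sharp=\mathcal Cv+\frac tT(v_1-\mathcal Cv_1).$$
Then $v^\sharp$ takes values in $\mathbb V$ and equals $v$ on $D'$. Moreover $v^\sharp(0)=0$ and $v^\sharp(T)=v_1$ on all of $\Omega$.

Since $\nabla\tilde u\in L^2L^\infty$ and $v$ is small in $L^\infty L^6$, the usual $H^1$ estimate shows that $v$ is a strong solution, with
$$\|\partial_tv\|_{L^2(Q)}+\|v\|_{L^2H^2}+\|\nabla q\|_{L^2(Q)}\lesssim\|\vartheta\|_{L^2}.$$
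Hence $\partial_tv^\sharp-\mu\Delta v^\sharp+\mathcal N(\tilde u,v^\sharp)+\nabla q$ has $L^2$ norm $O(\|v_1\|_{H^s})$. It equals $\vartheta$ on $D'$, so it vanishes outside $\omega$. This is the desired control. ∎

### 5.2. Entropy of the reachable set

Now let $\tilde u$ be any trajectory of order $m$, and let $D$ be as in Theorem 1.2. Choose concentric balls
$$B_8\Subset\dots\Subset B_0\Subset D\setminus\overline\omega ,$$
and a new cutoff $\psi\in C_c^\infty(\Omega)$ equal to $1$ on $B_0$. Let $\mathcal S_M$ be the set of solutions with $v(0)=0$ and $\|v\|_{L^\infty L^6}+\|\vartheta\|_{L^2}\le M$. By Lemma 2.3, it is bounded in $L^\infty W^{m,\infty}(B_0)$.

**Proposition 5.1.** *Let $0<\varepsilon<1$. For large $\lambda$, the set $\{v(T)|_{B_8}:v\in\mathcal S_M\}$ is covered by $\exp(C\lambda^{d+5\varepsilon})$ balls of $H^m(B_8)$ of radius $C\lambda^{-s_0+3\varepsilon}$, where $C$ is independent of $\lambda$.*

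*Proof.* Put $\eta=\lambda^{-d-1}$ and $\tau_l=T-\lambda^{-2}/(l+1)$ for $0\le l\le8$. Let $\Pi$ and $\Pi'$ be the Fourier projections onto $|k|\le\lambda^{1+\varepsilon}$ and $|k|\le\lambda^\varepsilon$. For a trigonometric polynomial $g$, let $|g|_*$ be the largest modulus of its coefficients.

**Step 1. A partition.** We divide $\mathcal S_M$ into classes so that the difference $w$ of two members of a class satisfies
$$\|\Pi(\psi w(t))\|_{H^{m+2}}\le\lambda^{-8}\qquad(t=\tau_0,\dots,\tau_7,T), \tag{5.1}$$
$$|\Pi'(\psi w(t))|_*\le\eta\qquad(\tau_0\le t\le T). \tag{5.2}$$
Condition (5.1) fixes $O(\lambda^{d+d\varepsilon})$ bounded numbers to polynomial accuracy. It requires at most $\exp(C\lambda^{d+d\varepsilon}\log\lambda)$ classes.

For (5.2) we use two classical bounds. In $C[0,1]$, the unit ball of $C^\gamma$ is covered by $\exp(Cr^{-1/\gamma})$ balls of radius $r\le1$ [14]. The unit ball of $H^1$ is covered by $\exp(C/r)$ such balls [2].

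By Lemma 2.2, each coefficient of $\Pi'(\psi v)$ is the sum of a $C^{4/5}$ function and an $H^1$ function, both of norm $O(\lambda^\varepsilon)$. Rescale the interval $[\tau_0,T]$, which has length $\lambda^{-2}$. The logarithm of the number of classes needed for one coefficient is then at most a constant times
$$\lambda^{-2}(\lambda^\varepsilon/\eta)^{5/4}+\lambda^{\varepsilon-1}/\eta+\log\lambda\lesssim\lambda^{d+2\varepsilon},$$
because $d\le3$. There are $O(\lambda^{d\varepsilon})$ coefficients, so $\exp(C\lambda^{d+5\varepsilon})$ classes suffice in total.

Fix a class and a member $v^*$ of it. Put $u^*=\tilde u+v^*$. For any $v$ in the class, $w=v-v^*$ solves
$$\partial_tw-\mu\Delta w+\mathcal N(u^*,w)+\nabla q=0\quad\text{in }B_0 .$$

**Step 2. A first bound for $w$.** Apply (2.2) with $O=B_l$, $O'=B_{l+1}$ and $\tau=\tau_l$. Denote the corresponding objects by $\rho_l$, $\mathcal Q_l$ and $\mathcal I_l$.

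For $t\ge\tau_{l+1}$, the initial term is $O(\lambda^{-8})$ in $H^{m+2}$. For the part $\Pi(\psi w(\tau_l))$ this follows from (5.1). The other part is $O(\lambda^{-(1+\varepsilon)r})$ in $H^{-r}$. The heat flow over a time at least $c\lambda^{-2}$ maps $H^{-r}$ to $H^{m+2}$ with norm $O(\lambda^{r+m+2})$, so it suffices to take $r$ large.

The Fourier coefficients of $\rho_l$ decay rapidly. Thus, on $B_{l+1}\times[\tau_{l+1},T]$,
$$w=\rho_l*\Pi'(\psi w)+\mathcal I_l[w,\mathcal N(u^*,w)]+O_{W^{m,\infty}}(\lambda^{-8}). \tag{5.3}$$

Let $x_l=\sup_{t\ge\tau_l}\|w\|_{W^{m,4}(B_l)}$. Then $x_0\lesssim1$, and (2.3), (5.2) and (5.3) give $x_{l+1}\lesssim\eta+\lambda^{-1}x_l$. Since $\eta\ge\lambda^{-4}$, we get $x_4\lesssim\eta$. Therefore
$$\|\mathcal N(u^*,w)-\mathcal N_1(u^*)w\|_{H^{m-1}(B_4)}\lesssim\eta^2\qquad(t\ge\tau_4). \tag{5.4}$$

**Step 3. A linear description of the class.** For a step function $g(t)$ with values in the range of $\Pi'$, define
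$$L_4g=0,\qquad L_{l+1}g=\rho_l*g+\mathcal I_l[L_lg,\ \mathcal N_1(u^*)L_lg]\qquad(4\le l\le7).$$
These linear operators depend only on the class. By (2.3) and induction,
$$\|L_lg(t)\|_{H^m(B_l)}\lesssim|g(t)|_*+\int_{\tau_0}^t(t-t')^{-1/2}|g(t')|_*\,dt'. \tag{5.5}$$

Divide $[\tau_0,T]$ into $\lceil\lambda^{16}\rceil$ equal intervals. Let $g$ be zero on the last interval. On each other interval, let $g$ be the value of $\Pi'(\psi w)$ at the left endpoint. Then $|g|_*\le\eta$.

The coefficients of $\Pi'(\psi w)$ have $C^{1/2}$ norm $O(\lambda)$. Together with (5.1) at $t=T$, this gives $|g-\Pi'(\psi w)|_*\lesssim\lambda^{-8}\le\eta^2$.

Let $y_l=\sup_{t\ge\tau_l}\|w-L_lg\|_{H^m(B_l)}$. Then $y_4\lesssim\eta$, and (5.3) and (5.4) give $y_{l+1}\lesssim\lambda^{-1}y_l+\eta^2$. Hence
$$\|w(T)-L_8g(T)\|_{H^m(B_8)}\lesssim\eta^2\le\lambda^{-s_0}. \tag{5.6}$$

**Step 4. Sampling.** Expand $g$ in real Fourier modes multiplied by indicator functions of the intervals other than the last. This gives $L_8g(T)=\sum_\iota g_\iota K_\iota$, with real coefficients $|g_\iota|\lesssim\eta$. There are $O(\lambda^{19})$ vectors $K_\iota\in H^m(B_8)$, and they depend only on the class. By (5.5),
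$$\sum_\iota\|K_\iota\|_{H^m}\lesssim\lambda^{d\varepsilon}\int_{\tau_0}^T(T-t)^{-1/2}dt\lesssim\lambda^{d\varepsilon-1}.$$
Discard the vectors $K_\iota$ that vanish. Then $L_8g(T)$ lies in the convex hull of $0$ and the points $\pm rK_\iota/\|K_\iota\|$, where $r=C\eta\lambda^{d\varepsilon-1}$.

Draw $n$ independent samples from these points, with the convex weights as probabilities. In the Hilbert space $H^m(B_8)$, their average has mean square distance at most $r^2/n$ from $L_8g(T)$. So some average lies within $rn^{-1/2}$ of it.

Take $n=\lceil\lambda^d\rceil$. There are at most $\exp(C\lambda^d\log\lambda)$ possible averages, and
$$rn^{-1/2}\lesssim\lambda^{-2-3d/2+d\varepsilon}\le\lambda^{-s_0+3\varepsilon}.$$
Combining this with (5.6) and the number of classes proves the proposition. ∎

*Proof of Theorem 1.2.* Let $\mathcal F_M$ consist of the $v_1\in\mathbb V^s$ whose restriction to $B_8$ lies in the $H^m$ closure of $\{v(T)|_{B_8}:v\in\mathcal S_M\}$. Each $\mathcal F_M$ is closed, and the set in the theorem is contained in $\bigcup_{M\in\mathbb N}\mathcal F_M$. It remains to show that $\mathcal F_M$ contains no ball.

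Fix a non-zero solenoidal $\phi\in C_c^\infty(\mathbb R^d)^d$. For large $n$, place $\asymp n^d$ copies $\phi(n(x-x_i))$ with disjoint supports in $B_8$. The fields
$$n^{-s}\sum_i\pm\,\phi(n(x-x_i))$$
are bounded in $\mathbb V^s$, by scaling and interpolation. A greedy choice gives $e^{cn^d}$ sign patterns, any two of which differ in a fixed proportion of the places. So every ball of $\mathbb V^s$ contains $e^{cn^d}$ points at mutual $H^m(B_8)$ distance at least $c'n^{m-s}$.

Since $s-m<s_0$, we can choose $\varepsilon$ with $(s-m)(1+3\varepsilon)<s_0-3\varepsilon$. Take $n=\lceil\lambda^{1+3\varepsilon}\rceil$. For large $\lambda$, each closed ball of Proposition 5.1 contains at most one of these points. But $n^d\ge\lambda^{d+6\varepsilon}$, so there are more points than balls. Hence $\mathcal F_M$ has empty interior. ∎

*Proof of Corollary 1.3.* For the first assertion, apply Theorem 1.2 with $m=\lfloor s\rfloor-1$.

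For the second, apply Theorem 1.1 with $m=(\ell+1)(d+3)$. On $J_j$,
$$|\partial_t^a\nabla^bU|\lesssim c_*\lambda_j^{a(d+3)+b-m-\varepsilon}.$$
The change of force is $\partial_tU-\mu\Delta U+\mathcal N(u^\circ,U)$. Its derivatives of order at most $\ell$ are therefore $O(c_*)$ and tend uniformly to zero as $t\to T$. Since $c_*$ can be taken arbitrarily small, the result follows. ∎

## References

[1] K. Beauchard and F. Marbach, Unexpected quadratic behaviors for the small-time local null controllability of scalar-input parabolic equations, arXiv:1712.09790.

[2] M. Sh. Birman and M. Z. Solomyak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, *Mat. Sb.* **73** (1967), 331–355.

[3] M. Costabel and A. McIntosh, On Bogovskiĭ and regularized Poincaré integral operators for de Rham complexes on Lipschitz domains, *Math. Z.* **265** (2010), 297–320.

[4] J. Dardé and S. Ervedoza, On the reachable set for the one-dimensional heat equation, arXiv:1609.02692.

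[5] S. Ervedoza and A. Tendani-Soler, On the reachable space for parabolic equations, arXiv:2507.15407.

[6] E. Fernández-Cara, S. Guerrero, O. Yu. Imanuvilov and J.-P. Puel, Local exact controllability of the Navier–Stokes system, *J. Math. Pures Appl.* **83** (2004), 1501–1542.

[7] Y. Giga, Analyticity of the semigroup generated by the Stokes operator in $L_r$ spaces, *Math. Z.* **178** (1981), 297–329.

[8] Y. Giga, Domains of fractional powers of the Stokes operator in $L_r$ spaces, *Arch. Ration. Mech. Anal.* **89** (1985), 251–265.

[9] O. Glass, Exact boundary controllability of 3-D Euler equation, *ESAIM Control Optim. Calc. Var.* **5** (2000), 1–44.

[10] F. Huang, Z. Liu and Y. Zhuo, Global controllability of the Navier–Stokes equations with no-slip walls, arXiv:2612.21185.

[11] O. Yu. Imanuvilov, Remarks on exact controllability for the Navier–Stokes equations, *ESAIM Control Optim. Calc. Var.* **6** (2001), 39–72.

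[12] O. Yu. Imanuvilov, J.-P. Puel and M. Yamamoto, Carleman estimates for parabolic equations with nonhomogeneous boundary conditions, *Chin. Ann. Math. Ser. B* **30** (2009), 333–378.

[13] H. Koch, A. Rüland and M. Salo, On instability mechanisms for inverse problems, arXiv:2012.01855.

[14] A. N. Kolmogorov and V. M. Tikhomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces, *Uspekhi Mat. Nauk* **14** (1959), no. 2, 3–86.

[15] P. Kumar and M. T. Mohan, Local exact controllability to the trajectories of the convective Brinkman–Forchheimer equations, arXiv:2402.06335.

[16] J. Liao, Q. Lü, Y. Wang and P. Zhang, Small time global controllability of Navier–Stokes equations, arXiv:2612.24492.

[17] H. Nersisyan, Controllability of 3D incompressible Euler equations by a finite-dimensional external force, arXiv:0810.3297.

[18] G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle* 1980–1981, École Polytechnique, Exp. V.

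[19] J.-P. Puel, Controllability of Navier–Stokes equations, in *Optimization with PDE Constraints*, Lect. Notes Comput. Sci. Eng. **101**, Springer, 2014.

[20] J. Serrin, On the interior regularity of weak solutions of the Navier–Stokes equations, *Arch. Ration. Mech. Anal.* **9** (1962), 187–195.

[21] A. Shirikyan, Exact controllability in projections for three-dimensional Navier–Stokes equations, arXiv:math/0512600.

[22] A. Shirikyan, Euler equations are not exactly controllable by a finite-dimensional external force, arXiv:0708.0520.
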